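# Doubly Exponential Lower Bounds for Aggregate Fictitious Play in Anonymous Games with Few Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregate fictitious play (agg-FP) uses anonymity to replace a reward table of exponential size by one that is polynomial in the number of agents $N$, for a fixed number of actions. We show that this saving does not carry over to worst-case learning time, even when the rewards are known. We construct anonymous potential games with four actions in which fictitious play (FP) and agg-FP, with uniform averaging and a specified initial profile, need $2^{2^{\Omega(N)}}$ stages to reach an approximate Nash equilibrium of exponentially small error. The same bound holds for anonymous polymatrix games with ten actions, polynomially bounded rewards, and inverse-polynomial error. In both families, play from that profile does converge, and other step sizes still need exponentially many stages. In contrast, anonymous games that are both polymatrix and potential have only polynomially long improvement paths when the number of actions is fixed.

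## I. Introduction

Fictitious play (FP) [2] is guaranteed to approach the Nash equilibria of every potential game [3], but it can be very slow. Exponential lower bounds for two players appear in [4], [5]. For $N$ players, Anagnostides, Panageas, Patris, and Sandholm [6] construct binary-action, identical-interest games in which FP needs $2^{\Omega(2^N)}$ stages to reach exponentially small error. Their rewards trace a long induced path through the hypercube. They depend on who plays which action, and form a table with $2^N$ entries.

Anonymous games have much smaller tables. With $n$ actions, an agent's rewards are described by $n\binom{N+n-2}{n-1}$ numbers. Kara and Başar [1] exploit this through *aggregate fictitious play* (agg-FP), whose beliefs concern only how many opponents play each action. They prove that agg-FP coincides with FP in anonymous polymatrix games, and their simulations show faster model-free learning. They give no bound on the convergence time.

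There are reasons to hope for a good bound. For fixed $n$, a pure equilibrium of an anonymous game can be found in polynomial time whenever one exists [7]. Hardness results for anonymous games [8], [9] therefore do not apply to potential games. Moreover, an anonymous identical-interest game with $N\ge3$ has only polynomially many reward values, so it cannot contain the construction of [6].

We show that the doubly exponential behavior nevertheless survives anonymity. Our contributions are as follows. The lower bounds concern a specified initial profile, and their doubly exponential form concerns uniform averaging.

- In anonymous potential games with **four actions** and $O(N)$-bit rewards, FP and agg-FP can need $2^{2^{\Omega(N)}}$ stages to reach error $2^{-O(N)}$ (Theorem 1). Each reward table has only $O(N^3)$ entries.
- In anonymous **polymatrix** games, the class treated in [1], convergent runs can be equally slow. Here we use ten actions, polynomially bounded rewards, and inverse-polynomial error (Theorem 2).
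- In anonymous potential games that are also polymatrix, or that have two actions, improvement paths have polynomial length for fixed $n$. Runs of agg-FP in which agents switch one at a time then take at most singly exponential time, for rewards of polynomial bit length (Theorem 3).

The idea of forcing FP along a path with growing waiting times comes from [5], [6]. Exponentially long improvement paths are known for local max-cut and for congestion games [10], [11]. Best-response moves in anonymous games with general rewards are also known to simulate computation [12]. What is new here is a forced path that uses a constant number of actions and is compatible with an exact potential, or with rewards linear in the counts. The agents form a stack that stores a binary counter, and the counts determine the next operation on it.

**Preliminary Notation.** We write $[N]=\{1,\dots,N\}$. For an action profile $a$, the vector $x=x(a)$ counts the agents playing each action, and $x^{-i}$ omits agent $i$. The unit vector or point mass at $b$ is $\mathbb 1\{b\}$. We often read a profile as a word whose $i$-th letter is $a^i$.

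## II. Framework and Problem Description

### A. Anonymous, Polymatrix, and Potential Games

There are $N$ agents with a common set $\mathbb A$ of $n$ actions and rewards $r^i$. The game is *anonymous* if each $r^i$ depends only on $(a^i,x^{-i})$. It is *polymatrix* if $r^i(a)=\sum_{j\ne i}r^{ij}(a^i,a^j)$.

A game has both properties exactly when each $r^i(a^i,\cdot)$ is affine in $x^{-i}$. For one direction, average the polymatrix representation over permutations of the opponents. For the other, distribute the constant term among the opponents.

A *deviation* at $a$ is a pair $(i,b)$ with $b\neq a^i$. Its *gain* is $r^i(b,a^{-i})-r^i(a)$. An *improvement path* is a sequence of deviations with positive gains. The game is an (exact) *potential game* if every gain equals the resulting change in a single function $\Phi(a)$. In particular, rewards
$$r^i(a)=\phi(x)+c^i(a^i)\tag{1}$$
define an anonymous game with potential $\phi(x)+\sum_i c^i(a^i)$.

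A product distribution $\pi$ is an $\epsilon$-Nash equilibrium if
$$\operatorname{Gap}(\pi):=\max_{i,b}\ \mathbb E_{a\sim\pi}\big[r^i(b,a^{-i})-r^i(a)\big]\le\epsilon .$$

### B. Learning Dynamics and Problem Statement

Fix step sizes $\alpha_k\in(0,1)$ with $\sum_k\alpha_k=\infty$. We call the choice $\alpha_k=1/(k+1)$ *uniform averaging*. Given the played profiles $(a_k)_{k\ge0}$, define
$$\nu_0=\mathbb 1\{a_0\},\qquad \nu_k=(1-\alpha_k)\nu_{k-1}+\alpha_k\mathbb 1\{a_k\}.$$
Let $\hat\gamma_k$ be the product of the marginals of $\nu_k$.

In FP, $a^i_{k+1}$ is a best response to $\hat\gamma_k$. In agg-FP, it is a best response to the distribution of $x^{-i}$ under $\nu_k$. By anonymity, this is a best response to $\nu_k$ itself, as in joint strategy fictitious play [13]. Unless stated otherwise, ties are broken arbitrarily.

In the $\delta$-greedy variant of [1], each stage $k\ge1$ is independently an exploration stage with probability $\delta$. All agents then play uniformly at random.

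*Problem Statement:* Let $\tau_\epsilon$ be the first stage $k$ with $\operatorname{Gap}(\hat\gamma_k)\le\epsilon$. For fixed $n$, how quickly can $\tau_\epsilon$ grow with $N$ along convergent runs?

## III. Tracks and Slow Learning

We first give conditions that slow down both dynamics. Let $W\ge1$ bound the absolute value of every gain in the game.

**Definition 1.** Let $z_0,\dots,z_T$ be distinct profiles, where $z_{s+1}$ results from a deviation at $z_s$ by an agent $i_s$. We call it the *forward* deviation. The sequence is a *$B$-track* if $B\ge\sqrt{1000\,WN}$ and the following hold.

- **(T1)** At each $z_s$, the forward deviation has gain $1$ and all other deviations have gain at most $-1$. There is no forward deviation at $z_T$.
- **(T2)** Consecutive movers are different. For $1\le s\le T$, every deviation by an agent other than $i_{s-1}$ has gain at most $-B$ at $z_{s-1}$ or at $z_s$.

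**Remark 1.** Call the sequence *induced* if only consecutive members differ in a single agent. Consecutive movers are then different. Also, no deviation leads both from $z_{s-1}$ to $z_{s-2}$ and from $z_s$ to $z_{s+1}$, since $z_{s-2}$ and $z_{s+1}$ would differ in one agent. Hence an induced sequence satisfies (T2) if all deviations that leave it have gain at most $-B$. □

The next lemma allows approximate best responses, so it also covers small errors in the reward tables.

**Lemma 1.** Consider a $B$-track with $T\ge2$, and let $a_0=z_0$. Suppose that each $a^i_{k+1}$ has expected reward within $1/4$ of the best response to $\nu_k$ or to $\hat\gamma_k$. Then $\hat\gamma_k$ converges to the strict equilibrium $z_T$. The first stage $k_*$ at which $z_T$ is played satisfies
$$k_*\ge T,\qquad \prod_{k=1}^{k_*-1}(1-\alpha_k)\le (4/B)^{T-1},$$
and $\operatorname{Gap}(\hat\gamma_k)\ge 1/(16WN)$ for all $k<k_*$. Under uniform averaging, $k_*\ge(B/4)^{T-1}$.

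*Proof:* Put $\rho=4/B$. The condition on $B$ gives
$$\rho\le\tfrac14,\qquad 4W\rho\le \tfrac{B}{50},\qquad 2WN\rho^2\le\tfrac1{20}.\tag{2}$$
At stage $k$, let $z_s$ be the furthest track profile played so far, and let $v_t=\nu_k(\{z_0,\dots,z_t\})$. We show by induction on $k$ that only track profiles are played and
$$v_{t-1}\le\rho\, v_t\qquad(1\le t<s).\tag{3}$$
Write $u_j=v_{s-j}$, so that $u_2\le\rho u_1$ and $u_3\le\rho u_2$. Profiles with negative indices have weight zero, and the corresponding movers are ignored.

*Agents other than $i_{s-1}$.* Fix a deviation $(i,b)$ at $z_s$ with $i\neq i_{s-1}$, and let $g(a)=r^i(b,a^{-i})-r^i(z^i_s,a^{-i})$. By (T1), $g(z_{s-1})\le-1$. Also $g(z_{s-2})\le-1$: this follows from (T1) if $i\ne i_{s-2}$, and from $g(z_{s-2})=g(z_{s-1})$ otherwise.

Move the weight $u_3$ of the older profiles to $z_{s-2}$. This changes the expectation of $g$ under either belief by at most $2WNu_3$. The resulting distribution is supported on $z_{s-2},z_{s-1},z_s$. The product of its marginals differs from it by
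$$(1-u_1)u_2\big(\mathbb 1\{z'\}+\mathbb 1\{z_{s-1}\}-\mathbb 1\{z_s\}-\mathbb 1\{z_{s-2}\}\big),$$
where $z'$ is $z_s$ with the move of $i_{s-2}$ undone. Thus, under either belief,
$$\mathbb E g\le(1-u_1)g(z_s)+(u_1-u_2)g(z_{s-1})+u_2\,g(z_{s-2})+\tfrac{B}{50}(1-u_1)u_1+\tfrac1{20}.$$
If the deviation is not forward, (T1) and (T2) bound the first three terms by $-1-(B-1)(1-u_1)u_1/2$. Hence
$$\mathbb Eg\le-\tfrac12,\tag{4}$$
and $b$ is not played. If it is forward, then $g(z_{s-1})\le-B$, so $\mathbb Eg\le 21/20-Bu_1/2$. It can therefore be played only when $u_1\le\rho$.

*Agent $i_{s-1}$.* Call its actions in $z_{s-1}$ and $z_s$ old and new. By (T1), any third action is worse than the old one by at least $1$ against the opponents in $z_{s-2}$, $z_{s-1}$, and $z_s$. Only one opponent varies among these profiles. A third action is therefore worse by at least $1-2WNu_3\ge19/20$ under either belief, and is not played.

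The new action beats the old one by at least
$$1-2WNu_2.\tag{5}$$
When $u_1\le\rho$, this is at least $19/20$.

Consequently, $a_{k+1}\in\{z_{s-1},z_s,z_{s+1}\}$, and $z_{s+1}$ requires $u_1\le\rho$. Each case preserves (3), which completes the induction.

*Convergence and time.* Suppose that $s$ stays constant from some stage on. Then $u_2\to0$, because $\sum_k\alpha_k=\infty$. By (5), $z_{s-1}$ is eventually no longer played, so $u_1\to0$. If $s<T$, the expected forward gain tends to $1$ and forces the next move, a contradiction. Hence $\hat\gamma_k$ converges to $z_T$.

At stage $k_*-1$, we have $v_{T-2}\le\rho$, and (3) gives $v_0\le\rho^{T-1}$. Stage $0$ alone contributes $\prod_{k=1}^{k_*-1}(1-\alpha_k)$ to $v_0$. Under uniform averaging, this product is $1/k_*$.

*The gap.* Let $s<T$ and $\theta=1/(4WN)$. There are three cases.

- If $u_1\le\theta$, the forward deviation gains at least $1-2WNu_1\ge1/2$ at $\hat\gamma_k$.
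- If $u_2\le\theta<u_1$, agent $i_{s-1}$ puts weight at least $\theta/2$ on its old action. By (5), moving that weight gains at least $\theta/4$.
- If $u_2>\theta$, agent $i_{s-2}$ puts weight at least $\theta/2$ on its action in $z_{s-2}$. Deviating to that action has gain $-1$ at $z_{s-1}$, so by (T2) it is not forward at $z_s$. By (4), moving that weight gains at least $\theta/4$. ∎

**Corollary 1.** Let $\epsilon=1/(20WN)$. Run $\delta$-greedy FP or agg-FP from $z_0$ with uniform averaging. Then $\tau_\epsilon\ge(B/4)^{T-1}$ with probability at least $1-\delta/(2\epsilon^2)$.

*Proof:* The running averages of the exploration indicators form a reverse martingale with mean $\delta$. By Doob's maximal inequality, they all stay below $2\epsilon^2$ with the stated probability.

On this event, deleting the exploration stages changes $\nu_k$ by at most $2\epsilon^2$ in total variation. It therefore changes expected reward differences and the gap by at most $4WN\epsilon^2=1/(100WN)$. Lemma 1 applies to the remaining stages, and $1/16-1/100>1/20$. ∎

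Both constructions need to arrange the agents in order using only counts and private bonuses. Assign each action a nonnegative integer *rank*. Call a profile *sorted* if ranks do not increase from agent $1$ to agent $N$. Let $I_t$ be the set of agents whose actions have rank at least $t$, and define
$$U(a)=\sum_{t\ge1}\Big(\sum_{i\in I_t}i-\binom{|I_t|+1}{2}\Big).\tag{6}$$

**Lemma 2.** $U$ is a nonnegative integer and vanishes exactly on sorted profiles. It equals $\sum_i i\cdot\operatorname{rank}(a^i)$ plus a quadratic polynomial in $x$. A deviation changes each summand of (6) by at most $N-1$.

*Proof:* A set of $m$ positive integers has sum at least $\binom{m+1}2$, with equality only for $[m]$. Each $|I_t|$ is linear in $x$. Adding $i$ to $I_t$ changes its summand by $i-|I_t|-1$. ∎

## IV. Anonymous Potential Games with Four Actions

### A. A Binary Counter on a Stack

Let $L\ge1$ and $N=4L+2$. The actions are $\mathsf A,\mathsf C$ of rank $2$, $\mathsf D$ of rank $1$, and $\mathsf O$ of rank $0$.

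A sorted profile consists of a word $w$ over $\{\mathsf A,\mathsf C\}$, then $m$ copies of $\mathsf D$, then copies of $\mathsf O$. We denote it by $(w,m)$. The symbol $*$ stands for $m=N-|w|$, meaning that nobody plays $\mathsf O$.

The two values of a bit are stored in the *cells* $\mathbf 0=\mathsf{ACAA}$ and $\mathbf 1=\mathsf{CAAA}$. For a word $u$ made of $j<L$ cells, define the following moves.

- **Fill:** $(u,*)\to(u\mathsf A,*)\to(u\mathsf{AC},*)\to(u\mathsf{ACA},*)\to(u\mathbf 0,*)$.
- **Rewrite:**
$$\begin{aligned}(u\mathbf 0,0)&\to(u\mathsf{ACA},0)\to(u\mathsf{AC},0)\to(u\mathsf A,1)\to(u,2)\to(u,3)\to(u,4)\\&\to(u\mathsf C,3)\to(u\mathsf{CA},2)\to(u\mathsf{CA},3)\to\cdots\to(u\mathsf{CA},*)\\&\to(u\mathsf{CAA},*)\to(u\mathbf 1,*).\end{aligned}$$
- **Erase:** $(u\mathbf 1,0)\to(u\mathsf{CAA},0)\to(u\mathsf{CA},0)\to(u\mathsf C,0)\to(u,0)$.

If $u$ has $L$ cells, then $*=2$, and we use

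- **Turn:** $(u,2)\to(u,1)\to(u,0)$.

Each arrow changes one agent's action, and no profile has two outgoing arrows.

By downward induction on $j$, the moves lead from $(u,*)$ to $(u,0)$. They fill, process $u\mathbf 0$, rewrite, process $u\mathbf 1$, and erase. The number of moves $t_d$ depends only on $d=L-j$, with $t_0=2$ and $t_d=2t_{d-1}+4d+16$.

Taking $u$ empty gives a sequence of distinct profiles from $z_0=\mathsf D^N$ to $z_T=\mathsf O^N$, where
$$T=26\cdot2^L-4L-24 .\tag{7}$$

Call a count vector *legal* if it occurs along this sequence.

**Lemma 3.** The sequence is induced. A deviation from it to a sorted profile with legal counts either stays on the sequence or has the form
$$(u\mathsf{AC},*)\to(u\mathsf{AC},*-1).\tag{8}$$

*Proof:* Write $w=uv$, where $u$ consists of cells and $|v|<4$. Every cell contains exactly one $\mathsf C$. The counts thus record the number of cells, the counts within $v$, and $m$. If $u$ has $L$ cells, then $v$ is empty and $m\in\{0,1,2\}$. Otherwise the legal values are as follows.

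| $v$ | legal $m$ | value of $*$ |
|---|---|---|
| empty | $0,2,3,4,*$ | $\ge6$ |
| $\mathsf A$ | $1,*$ | $\ge5$ |
| $\mathsf C$ | $0,3$ | $\ge5$ |
| $\mathsf{AC}$ or $\mathsf{CA}$ | $0,2,3,\dots,*$ | $\ge4$ |
| $\mathsf{ACA}$ or $\mathsf{CAA}$ | $0,*$ | $\ge3$ |

A deviation between sorted profiles is one of four kinds, or the reverse of one.

1. *A letter of $w$ is flipped.* This changes the number of $\mathsf C$'s while preserving $|w|$ and $m$. The rows for $\mathsf A$ and $\mathsf C$ are disjoint, so the result is illegal.
2. *The value $m$ increases by one.* Consecutive legal values give arrows of Rewrite or Turn, with the sole exception (8).
3. *A letter is appended to $w$ and $m$ decreases by one.* The table allows the arrows along which $m=*$. It allows only three other pairs: $(u,2)$ with $(u\mathsf A,1)$, $(u,4)$ with $(u\mathsf C,3)$, and a one-letter $v$ with its two-letter extension. The last means $(u\mathsf A,1)$ with $(u\mathsf{AC},0)$, or $(u\mathsf C,3)$ with $(u\mathsf{CA},2)$. All are arrows of Rewrite.
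4. *A letter is appended to $w$ while $m=0$.* The table allows only the arrows of Erase and the first two arrows of Rewrite.

The target of (8) is not on the sequence, so the sequence is induced. ∎

### B. The Rewards

The sequence has exponentially many profiles but only polynomially many count vectors. The next lemma shows that private bonuses can account for all progress between visits to the same counts.

**Lemma 4.** There are integer functions $\psi$ on legal counts and $\beta^i\ge0$ on actions such that
$$\psi(x(z_s))+\sum_i\beta^i(z^i_s)=s\qquad(0\le s\le T).$$
They satisfy $|\psi|\le T$ and $\sum_i\max_b\beta^i(b)\le T$.

*Proof:* For $u$ with $l-1$ cells, let $\kappa_l$ be the number of moves from $(u\mathbf 0,*)$ to $(u\mathbf 1,*)$. It does not depend on the contents of $u$. Set $\beta^{4l-3}(\mathsf C)=\kappa_l$, and set all other bonuses to zero.

If $u$ has $j$ cells, the index of $(u,*)$ is $4j$ plus the sum of $\kappa_l$ over the cells equal to $\mathbf 1$. That sum is exactly the bonus collected within $u$. In particular, $\sum_l\kappa_l\le T$.

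The number of further moves to $(uv,m)$ depends only on $(j,v,m)$. Hence the index minus the total bonus also depends only on $(j,v,m)$.

On the sequence, the counts determine this triple, except that they confuse $\mathsf{AC}$ with $\mathsf{CA}$, and $\mathsf{ACA}$ with $\mathsf{CAA}$, when $m\in\{0,*\}$. In each such pair, the two profiles lie at the same offset from $(u\mathbf 0,*)$ and $(u\mathbf 1,*)$, respectively. Their indices differ by $\kappa_{j+1}$, and so do their bonuses. We can therefore define $\psi$ as the index minus the total bonus. ∎

**Theorem 1.** For every $L\ge1$, there are an anonymous potential game with $N=4L+2$ agents, four actions, and integer rewards of magnitude $2^{O(N)}$, an initial profile, and an $\epsilon=2^{-O(N)}$ with the following properties.

1. The initial profile has exactly one maximal improvement path, and it has more than $2^L$ moves.
2. From this profile, FP and agg-FP converge to a strict Nash equilibrium, and $\tau_\epsilon\ge2^L$, for all step sizes allowed in Section II.
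3. Under uniform averaging, $\tau_\epsilon\ge2^{2^L}$. For the $\delta$-greedy variants with $\delta\le\epsilon^2/5$, this holds with probability at least $9/10$.

*Proof:* Let $K=4T+8000N^2$. Extend $\psi$ by the value $-K$ on illegal counts, and define
$$\Phi(a)=\psi(x)+\sum_i\beta^i(a^i)-K\,U(a).$$
By Lemma 2, $\Phi$ is the potential of a game of the form (1), with integer rewards of magnitude $O(KN^2)$. Every gain has magnitude at most $K+2T+2K(N-1)\le W:=2KN$. The value $B=K/2$ satisfies $B^2\ge1000WN$.

By Lemma 4, $\Phi(z_s)=s$. A profile that is unsorted or has illegal counts has potential at most $2T-K\le-B$. By Lemma 3, every deviation that leaves the sequence therefore has gain at most $-B$, except (8).

Deviation (8) changes no bonus, and it changes the counts exactly as the backward move $(u\mathsf{CA},*)\to(u\mathsf{CA},*-1)$ does. Its gain is thus $-1$, which proves (T1).

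At the neighboring profiles $(u\mathsf A,*)$ and $(u\mathsf{ACA},*)$, the same deviation $(N,\mathsf O)$ produces illegal counts. Together with Remark 1, this proves (T2).

The sequence is therefore a $B$-track. Part 1 follows from (T1) and (7). Parts 2 and 3 follow from Lemma 1 and Corollary 1, with $\epsilon=1/(20WN)$. ∎

**Remark 2.** For $L=2$, there are ten agents, and each aggregate reward table has $880$ entries. Here $T=72$ and $B/4>10^5$. With uniform averaging, the equilibrium $z_T$ is first played after more than $10^{355}$ stages. □

## V. Anonymous Polymatrix Games

The preceding game uses an arbitrary function of the counts and exponentially large bonuses. We now remove both features. A quadratic penalty will confine play to a path, as in the clock constructions of Hamiltonian complexity [14]. A small linear reward will set the direction of travel.

### A. A Counter Defined by a Quadratic Penalty

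Let $N=2L+4$. The ten actions have the following ranks:
$$\mathsf A,\mathsf C:3;\qquad \mathsf P:2;\qquad \mathsf Q,\mathsf R,\mathsf S:1;\qquad \mathsf E,\mathsf F,\mathsf G,\mathsf O:0 .$$
The action $\mathsf O$ is *permitted* to everyone. The other permitted actions are:

- $\mathsf A,\mathsf C,\mathsf P$ for odd agents $i\le2L$;
- $\mathsf A,\mathsf C,\mathsf Q,\mathsf R$ for even agents $i\le2L$;
- $\mathsf S,\mathsf E,\mathsf F,\mathsf G$ for the last four agents, respectively.

We write $(w;Y)$ for the profile in which the first $2L+1$ agents spell $w$ followed by $\mathsf O$'s, and $Y$ lists those of $\mathsf E,\mathsf F,\mathsf G$ that are played. The cells are now $\mathsf{AC}$ and $\mathsf{CA}$. For a word $u$ of fewer than $L$ cells, define:

- **Fill:** $(u;\mathsf{EFG})\to(u\mathsf A;\mathsf{EFG})\to(u\mathsf{AC};\mathsf{EFG})$.
- **Rewrite:**
$$\begin{aligned}(u\mathsf{AC};\emptyset)&\to(u\mathsf{AQ};\emptyset)\to(u\mathsf{PQ};\emptyset)\to(u\mathsf{PQ};\mathsf E)\to(u\mathsf P;\mathsf E)\to(u\mathsf P;\mathsf{EF})\\&\to(u\mathsf{PR};\mathsf{EF})\to(u\mathsf{PR};\mathsf{EFG})\to(u\mathsf{CR};\mathsf{EFG})\to(u\mathsf{CA};\mathsf{EFG}).\end{aligned}$$
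- **Erase:** $(u\mathsf{CA};\emptyset)\to(u\mathsf C;\emptyset)\to(u;\emptyset)$.

For $u$ with $L$ cells, define:

- **Turn:** $(u;\mathsf{EFG})\to(u\mathsf S;\mathsf{EFG})\to(u\mathsf S;\mathsf{FG})\to(u\mathsf S;\mathsf G)\to(u\mathsf S;\emptyset)\to(u;\emptyset)$.

As before, these moves lead from $(u;\mathsf{EFG})$ to $(u;\emptyset)$. Taking $u$ empty gives distinct profiles $z_0,\dots,z_T$. Every word of $L$ cells passes through Turn, so $T\ge5\cdot2^L$.

In the next formula, each letter denotes its count. Put $\Delta=\mathsf C-\mathsf A$, $\omega=\mathsf E-\mathsf G$, and $\chi(t)=t(t-1)$. Define
$$\begin{aligned}H(x)={}&\chi(\Delta+\mathsf Q-\mathsf R+\mathsf F)+\chi(\mathsf E-\mathsf F+\mathsf G)+\chi(\mathsf Q+\mathsf R+\mathsf S-\mathsf P+\omega)\\&+\omega(\omega-\mathsf P+\mathsf S)+\mathsf S(\mathsf P+\mathsf Q+\mathsf R)+\mathsf Q\mathsf F+\mathsf R(1-\mathsf F).\end{aligned}$$
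Let $V(a)$ count the agents whose actions are not permitted, and set
$$\Pi(a)=3N^2\big(U(a)+V(a)\big)+H(x).$$

**Lemma 5.** We have $\Pi(z_s)=0$ for all $s$. Every deviation at $z_s$ leads to $z_{s-1}$, to $z_{s+1}$, or to a profile with $\Pi\ge1$.

*Proof:* Only the fourth and last terms of $H$ can be negative, and $H\ge-2N^2$. Thus $\Pi\ge1$ unless the profile is sorted and all its actions are permitted.

In such a profile, agents of equal rank are consecutive. The parity restrictions then give $\mathsf P\le1$ and $\mathsf Q+\mathsf R\le1$. Hence the seven *control letters* $\mathsf P,\mathsf Q,\mathsf R,\mathsf S,\mathsf E,\mathsf F,\mathsf G$ have counts in $\{0,1\}$, and every term of $H$ is a nonnegative integer.

We determine when the last six terms vanish.

- If $\omega=1$, then $\mathsf P=1$ and $\mathsf S=0$.
- If $\omega=-1$, then $\mathsf S=1$ and $\mathsf P=\mathsf Q=\mathsf R=0$.
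- If $\omega=0$, then $\mathsf E=\mathsf F=\mathsf G$. Either $\mathsf S=1$ and $\mathsf P=\mathsf Q=\mathsf R=0$, or $\mathsf S=0$ and $\mathsf P\le\mathsf Q+\mathsf R$.

In every case, $\mathsf Q$ requires $\mathsf F=0$ and $\mathsf R$ requires $\mathsf F=1$. The possible sets of control letters are therefore exactly
$$\emptyset,\ \mathsf Q,\ \mathsf{PQ},\ \mathsf{PQE},\ \mathsf{PE},\ \mathsf{PEF},\ \mathsf{PREF},\ \mathsf{PREFG},\ \mathsf{REFG},\ \mathsf{EFG},\ \mathsf{SEFG},\ \mathsf{SFG},\ \mathsf{SG},\ \mathsf S.\tag{9}$$
Two of these sets differ by one letter exactly when they are cyclically consecutive.

The first term of $H$ vanishes when $\Delta\in\{0,1\}$ for the set $\emptyset$, and when $\Delta\in\{-1,0\}$ for $\mathsf{EFG}$. For each other set, the first control letter in the word fixes the parity of $\mathsf A+\mathsf C$, and hence of $\Delta$. The first term then requires
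$$\Delta=-1\text{ for }\mathsf Q,\qquad\Delta=1\text{ for }\mathsf{REFG},\qquad\Delta=0\text{ for the remaining ten sets}.\tag{10}$$
Every $z_s$ meets these conditions.

Now consider a deviation at $z_s$ that keeps $\Pi=0$. It cannot exchange $\mathsf Q$ and $\mathsf R$, since they require different values of $\mathsf F$. It therefore preserves the control set or moves it one place in (9).

- If it preserves the control set, it changes $\Delta$. The set is then $\emptyset$ or $\mathsf{EFG}$, and $\Delta$ changes by one. Sortedness leaves only the moves of Erase and Fill, or their reverses.
- If it inserts or removes $\mathsf S,\mathsf E,\mathsf F$, or $\mathsf G$, the agent and its action are determined. Inserting $\mathsf S$ also requires a word of $L$ cells. These are listed moves or their reverses.
- If it inserts or removes $\mathsf P,\mathsf Q$, or $\mathsf R$, sortedness and parity determine the agent. By (10), $\mathsf P$ is exchanged with $\mathsf A$ in the presence of $\mathsf Q$, and with $\mathsf C$ in the presence of $\mathsf R$. When $\mathsf P$ is present, $\mathsf Q$ and $\mathsf R$ are exchanged with $\mathsf O$. Otherwise, the allowed values of $\Delta$ force $\mathsf Q$ to be exchanged with $\mathsf C$, and $\mathsf R$ with $\mathsf A$. These are moves of Rewrite or their reverses. ∎

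### B. The Rewards

**Theorem 2.** For every $L\ge1$, there are an anonymous polymatrix game with $N=2L+4$ agents, ten actions, and integer rewards of magnitude $O(N^7)$, an initial profile, and an $\epsilon=\Omega(N^{-8})$ for which conclusions 1–3 of Theorem 1 hold.

*Proof:* By Lemma 2, $\Pi(a)=q(x)+\sum_ic^i(a^i)$ for a quadratic polynomial $q$. With $y=x^{-i}$, define
$$h(b,y)=\begin{cases}2y_{\mathsf F}-1,&b\in\{\mathsf A,\mathsf C,\mathsf S\},\\ -y_{\mathsf P},&b=\mathsf Q,\\ y_{\mathsf P},&b=\mathsf R,\\ y_{\mathsf P}-y_{\mathsf S},&b\in\{\mathsf E,\mathsf F,\mathsf G\},\\0,&b\in\{\mathsf O,\mathsf P\},\end{cases}$$
and
$$r^i(b,y)=h(b,y)-K\big(q(y+\mathbb 1\{b\})-q(y)+c^i(b)\big).$$
These rewards are affine in $y$, so the game is anonymous and polymatrix. The gain of a deviation is its change in $h$ minus $K$ times its change in $\Pi$.

Each forward move raises $h$ by exactly one:

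- From $-1$ to $0$: the moves of Erase, the moves $\mathsf C\to\mathsf Q$, $\mathsf A\to\mathsf P$, $\mathsf Q\to\mathsf O$ of Rewrite, and the last four moves of Turn.
- From $0$ to $1$: the moves of Fill, the other six moves of Rewrite, and the first move of Turn.

Forward gains are therefore $1$, and backward gains are $-1$. Against the opponents in any $z_s$, we have $|h|\le1$. By Lemma 5, the sequence is induced, and all other deviations have gain at most $-B$, where $B=K-2$.

All rewards and gains are bounded by some $W=O(KN^3)$. Taking $K$ to be a sufficiently large constant multiple of $N^4$ gives $B^2\ge1000WN$. By Remark 1, the sequence is a $B$-track. Lemma 1 and Corollary 1 apply with $\epsilon=1/(20WN)$. ∎

**Remark 3.** In these games, FP and agg-FP coincide [1, Lemma 3]. Thus the transfer of convergence from FP to agg-FP in [1, Lemma 4] cannot be supplemented by a singly exponential bound on convergent runs under uniform averaging. We do not claim convergence from every initial profile in Theorem 2. □

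## VI. Games with Short Improvement Paths

Theorem 1 uses a potential and Theorem 2 uses pairwise rewards. With a fixed number of actions, no exponentially long track can have both.

**Theorem 3.** Let $P$ be the maximum length of an improvement path in an anonymous potential game with $N\ge3$ agents.

1. If the game is polymatrix, then $P\le(nN)^{O(n^2)}$.
2. If $n=2$, then $P=O(N^2)$.
3. Suppose that the gains are integers of magnitude at most $W$. Run agg-FP with uniform averaging, breaking ties by a fixed order. If at most one agent switches per stage, play stays at a pure Nash equilibrium from stage $(W+2)^P$ on.

*Proof:* *Part 1.* Write $r^i(a)=\sum_{j\ne i}M^i(a^i,a^j)$. Fix an action $o$ and set
$$J^i(b,b')=M^i(b,b')-M^i(b,o)-M^i(o,b')+M^i(o,o).$$
Comparing second differences of the potential gives $J^i=(J^j)^{\top}$ for $i\neq j$. Since $N\ge3$, all $J^i$ equal one symmetric matrix $J$. A move of agent $i$ from $b$ to $b'$ against counts $y$ therefore has gain
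$$(Jy)_{b'}-(Jy)_b+c^i(b')-c^i(b)\tag{11}$$
for suitable numbers $c^i(\cdot)$.

Fix an improvement path, and treat the symmetric matrix $J$ and the $c^i$ as $D\le n^2+nN$ unknowns. Require (11) to be at least $1$ for every move of the path. This linear system is feasible, by scaling the original game.

The columns for the $c^i$ form a directed incidence matrix, so their minors lie in $\{0,\pm1\}$. There are at most $n^2+1$ other columns, counting the right-hand side, and their entries are integers of magnitude at most $N$. Expanding along these columns bounds every minor of order at most $D$ by $Z=(DN)^{n^2+1}$.

Cramer's rule, applied to a minimal face of the feasible set, gives a solution whose entries have magnitude at most $Z$. For that solution,
$$\sum_{i<j}J(a^i,a^j)+\sum_ic^i(a^i)$$
has magnitude at most $N^2Z$ and rises by at least $1$ at each move. Hence $P\le2N^2Z$.

*Part 2.* Write the potential as a multilinear polynomial on $\{0,1\}^N$. By anonymity, its derivative in $a^i$ is symmetric in the other variables. Monomials of equal degree that share a variable thus have equal coefficients. It follows that all monomials of a given degree $d\ge2$ do.

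The potential is therefore $\phi(\sum_ia^i)+\sum_ic^ia^i$. Which moves improve it depends only on the ordering of the $2N$ numbers $c^i$ and $\phi(m)-\phi(m+1)$. Replace these numbers by their ranks, preserving ties. This gives an integer potential with range $O(N^2)$ and the same improving moves.

*Part 3.* We use the improvement principle of [15]. Each agent maximizes its cumulative reward against past profiles. If it switches from $b$ to $b'$ after stage $k\ge1$, the cumulative advantage of $b'$ strictly increased at that stage. The switch is thus an improvement at $a_k$. So $a_1,a_2,\dots$ follow an improvement path and never leave a pure equilibrium.

If a profile entered at stage $k\ge1$ is not an equilibrium, some deviation gains at least $1$ per stage. Its accumulated deficit is at most $Wk$. The profile therefore changes by stage $k+Wk+1\le(W+2)k$, and this happens at most $P$ times. ∎

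**Remark 4.** Singly exponential time does occur in two-action anonymous polymatrix potential games, where [1] guarantees convergence. Consider the following threshold cascade, in the spirit of [16]. Action $0$ pays zero. Action $1$ pays agent $i$ the amount $1+K(x^{-i}_1-i+1)$, where $K=2000N^2$.

By Remark 1, the profiles $z_s=1^s0^{N-s}$ form a $(K-1)$-track with $W=KN$. Under uniform averaging, Lemma 1 gives $\tau_\epsilon\ge N^{N-1}$ from $z_0$, with $\epsilon=\Omega(N^{-4})$. □

## VII. Conclusion

Anonymity makes the reward table small, but the agents' own actions can still store a long binary counter. As a result, FP and agg-FP with uniform averaging can take doubly exponential time in four-action anonymous potential games, and along convergent runs in ten-action anonymous polymatrix games. For a fixed number of actions, imposing both structures limits improvement paths to polynomial length. We leave open the three-action potential case, upper bounds for runs with simultaneous switches, and the effect of exploration at a constant rate.
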